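\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\rint}{\mathrm{rint}\,}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lo}{\underline{z}}
\newcommand{\hi}{\overline{z}}

\title{Speed Limits in Two-Sided Attention Markets:\\ Optimal Rates for a Platform That Does Not Know the Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Cheung and Xie showed that a two-sided attention market with constant visibilities performs mirror descent on a potential function. Under their convexity condition, equilibrium response has normalised potential gap at most $D/T$ after $T$ epochs, where $D$ bounds the KL divergence of a minimiser from the initial allocation. We determine how far this can be improved by a platform that sets visibilities in any adaptive, randomised way and observes qualities exactly, but does not know the creators' costs. For fixed $D$, and in the worst case over the number of creators, the optimal final gap is $(1+o(1))D/(2T\log T)$. The lower bound needs exponentially many creators, and we find the optimal number of epochs for every market size up to constant factors, for $D\ge1$ and small target gaps. If the convexity condition is relaxed by any fixed margin, the optimal gap to the global minimum becomes $(1+o(1))D/\log T$. Finally, every nonnegative learning-rate schedule fixed in advance leaves a final gap of $\Omega(1/(T\log T))$ on some convex market with $D=1$ and at most three creators.
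\end{abstract}

\section{Introduction}
Our subject is the \emph{speed} at which an attention market can be brought to its best equilibrium. In the two-sided model of Zhu, Cheung and Xie~\cite{ZCX}, a platform assigns \emph{visibility}, users generate \emph{popularity}, and creators answer the attention they receive with a choice of \emph{quality}. Left alone, this loop performs mirror descent on a potential function, at rate $1/T$ when the potential is convex. But the platform need not leave it alone: it can change the learning rate, favour individual creators, and run experiments. This raises three questions. How much faster can the best policy be, what survives without convexity, and is tuning the learning rate enough?

A platform that knew the production costs could impose the optimal allocation at once. We therefore suppose that costs are private, and that the platform sees only the qualities that creators deliver. Two features of the market then pull in opposite directions. The potential is \emph{separable}, so each epoch tests all creators in parallel, which suggests that bisection should converge geometrically. On the other hand, attention is \emph{bounded}. To learn what a creator would do with a large audience, the platform has to supply that audience, and it can do so for only a few creators at a time.

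Our first result gives the exact outcome of this conflict in convex markets (Theorem~\ref{thm:main}). Fix a bound $D$ on the KL divergence of a minimiser from the initial allocation. In the worst case over markets of all sizes, the best policy improves the guarantee $D/T$ of~\cite{ZCX} by a factor $(2+o(1))\log T$, and no policy does better. In the hard markets, all creators start with equal attention and behave identically up to hidden, Pareto-distributed ceilings. These markets are exponentially large, and they have to be. With $n$ creators and no bound on $D$, reaching a small gap $\varepsilon$ takes $\Theta(\log n/\log\log n+\log(1/\varepsilon))$ epochs (Theorem~\ref{thm:finite}).

The second result shows that the convexity condition of~\cite{ZCX} is a threshold for every policy. If it is relaxed by any fixed margin, the optimal size-independent rate of approach to the global minimum drops to $D/\log T$ (Theorem~\ref{thm:nonconvex}).

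Finally, we turn to the learning rate (Theorem~\ref{thm:schedule}). Both convex-case bounds of~\cite{ZCX} are asymptotically exact with two creators. With three creators, no nonnegative schedule fixed in advance guarantees a final gap below order $1/(T\log T)$. The table collects the worst-case gaps as $T\to\infty$; the last row is for $D=1$.

\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
market & policy & final gap & creators in the example\\
\hline
convex & constant, equilibrium response & $\sim D/T$ & $2$\\
convex & best adaptive & $\sim D/(2T\log T)$ & $T^{O(T)}$\\
non-convex, fixed margin & best adaptive & $\sim D/\log T$ & $T^{1+o(1)}$\\
convex & any preset learning rates & $\Omega(1/(T\log T))$ & at most $3$\\
\hline
\end{tabular}
\end{center}

\subsubsection*{Related Work.}
The $1/T$ guarantee in~\cite{ZCX} rests on the analysis of mirror descent by Birnbaum, Devanur and Xiao~\cite{BDX}. Dragomir et al.~\cite{DTAB} showed that this rate is optimal for Bregman methods when the adversary also chooses the divergence. The closest work is that of Aguirre and Ostrovskii~\cite{AO}. They prove an $\Omega(1/T)$ bound for deterministic first-order methods on convex functions that are smooth relative to entropy, in dimension $\Omega(T^2)$; this is within a logarithmic factor of mirror descent. Their functions are smoothed maxima, which couple the coordinates, so they are not market potentials. Indeed, Theorem~\ref{thm:finite} shows that a convex market with $O(T^2)$ creators can be steered to gap $e^{-\Omega(T)}$. Our lower bound holds for separable functions and randomised methods, and is matched including its constant.

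Separable convex resource allocation is classical when the cost is the number of evaluations of individual summands~\cite{GM,FJ,Hoch}. Our refinement step adapts the weighted prune-and-search method from that literature. Our cost measure is different: an epoch evaluates all summands, but only at a feasible allocation. Our scouting step is in the spirit of successive halving~\cite{KKS} and of geometric escalation in online bidding~\cite{CKNY}. The $1/x$ tail in the lower bound is the equal-revenue distribution of auction theory. The $\log(1/\varepsilon)$ lower bound is a version of the bisection argument of Nemirovski and Yudin~\cite{NY}.

For Euclidean gradient descent, preset step sizes achieve the rate $T^{-\log_2(1+\sqrt2)}$~\cite{AP}, and this is sharp~\cite{JH}. Theorem~\ref{thm:schedule} rules out any such polynomial gain for entropic mirror descent. Its two-creator part is an entropic analogue of the Huber example of Drori and Teboulle~\cite{DT}.

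\section{Model: Attention Market with Private Costs}
Logarithms are natural. We write $\Delta$ for the probability simplex in $\mathbb R^n$, $\rint\Delta$ for its relative interior, and $|x|=\sum_jx_j$ for a nonnegative vector $x$. Inequalities between vectors are entrywise. Let $k(x,y)=x\log(x/y)-x+y\ge0$, so that $\KL(s,s')=\sum_jk(s_j,s'_j)$ on $\Delta$.

\subsection{The Market and Its Potential}
We recall the model of~\cite{ZCX}. There are $n\ge2$ creators, and the strength of social influence is a fixed $r\in(0,1)$. Creator $j$ has a strictly convex, continuously differentiable cost $c_j$ on $[0,1]$, with $c_j(0)=c_j'(0)=0$ and $c_j'(1)\ge1$. Put $\zeta_j=(c_j')^{-1}$. Visibilities $v^{t+1}$ and popularities $\phi^t$ determine the attention allocation $s^t\in\Delta$, and creators best-respond with qualities $q^{t+1}$:
\[
s_j^t\propto v_j^{t+1}(\phi_j^t)^r,\qquad q_j^{t+1}=\zeta_j(s_j^t).
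\]
Popularities follow either \emph{equilibrium response} (ER), $\phi_j^{t+1}\propto(q_j^{t+1}v_j^{t+1})^{1/(1-r)}$, or \emph{proportional response} (PR), $\phi_j^{t+1}\propto q_j^{t+1}s_j^t$.

Given baseline visibilities $v\in\rint\Delta$, define
\[
g_j(x)=\log x-\frac{\log v_j+r\log\zeta_j(x)}{1-r},\qquad
f(s)=\sum_j\int_0^{s_j}g_j(x)\,dx,\qquad \gap(s)=f(s)-\min_\Delta f .
\]
The potential of~\cite{ZCX} is $\Phi_0=(1-r)(f+1)$, so $\gap$ is its suboptimality divided by $1-r$. We call the $g_j$ the \emph{gradients}.

\begin{definition}
A market has \emph{margin} $\sigma\ge0$ if, for all $j$ and $0<x\le y\le1$,
\begin{equation}\label{eq:slope}
-\sigma\log(y/x)\le g_j(y)-g_j(x)\le\log(y/x).
\end{equation}
It is \emph{convex} if it has margin $0$.
\end{definition}
The right inequality always holds, because $\zeta_j$ is increasing. For differentiable $\zeta_j$, the left one says that $x\zeta_j'(x)/\zeta_j(x)\le(1+\sigma)(1-r)/r$. For $\sigma=0$ this is the convexity condition of~\cite{ZCX}. In that case, by \cite[Theorem 20]{ZCX}, the constant policy $v^t=v$ satisfies, for any minimiser $s^\star$,
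\begin{equation}\label{eq:source}
\gap(s^T)\le\frac{\KL(s^\star,s^0)}{T}\quad\text{(ER)},\qquad
\gap(s^T)\le\frac{\KL(s^\star,s^0)}{(1-r)T}\quad\text{(PR)}.
\end{equation}

\subsection{Policies of the Platform}
The platform knows $n,r,v$, the horizon $T$ and the initial state, with $s^0\in\rint\Delta$. It does not know the costs. By setting $v_j^{t+1}\propto s_j/(\phi_j^t)^r$, it can make $s^t$ equal to any $s\in\rint\Delta$. Observing $q_j^{t+1}$ is the same as observing $g_j(s_j^t)$, and the popularities carry no further information.

Under both ER and PR, a \emph{policy} is therefore a possibly randomised rule that selects $s^{t+1}\in\rint\Delta$ after seeing all the gradients at $s^0,\dots,s^t$. This covers every ranking strategy in~\cite{ZCX}. As in \eqref{eq:source}, only the final allocation is scored.

\begin{definition}
Let $\mathcal M_\sigma(n,D)$ be the set of $n$-creator markets of margin $\sigma$, each with an initial allocation $s^0$, such that some global minimiser $s^\star$ has $\KL(s^\star,s^0)\le D$. Put
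\[
R_\sigma(T,n,D)=\inf_{\text{policies}}\ \sup_{\mathcal M_\sigma(n,D)}\E\,\gap(s^T),
\qquad R_\sigma(T,D)=\sup_nR_\sigma(T,n,D).
\]
\end{definition}

\section{Results}
Sections~\ref{sec:main} and~\ref{sec:finite} treat convex markets, Section~\ref{sec:nonconvex} relaxes convexity, and Section~\ref{sec:schedule} treats learning rates. Four elementary facts used throughout are in Appendix~\ref{app:basic}. The \emph{mass} of a set $B$ of creators always means $\sum_{j\in B}s_j^\star$.

\subsection{The Optimal Rate in Convex Markets}\label{sec:main}

\begin{theorem}\label{thm:main}
For every fixed $D>0$, as $T\to\infty$,
\[
R_0(T,D)=(1+o(1))\,\frac{D}{2T\log T}.
\]
The lower bound holds with uniform $v$ and $s^0$ and at most $T^{3T}$ creators. The upper bound is attained by a deterministic policy that does not use $D$.
\end{theorem}

\subsubsection*{A Market with Hidden Ceilings}
In the hard market, each creator follows one common power-law cost up to a private ceiling, and a steeper cost beyond it. For $r=1/2$ the common cost is $q^2/2$. A few \emph{stars}, of total mass about $m$, deserve about $e^L$ times their initial share. They contribute about $mL$ to the divergence, and missing them costs about $m$.

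The stars are hidden among decoys, which have mass $p\ll m/L$ at each of about $L$ logarithmic scales. Bounded attention then lets the platform multiply the shares of the surviving candidates by only about $1/p$ per epoch. Since $m\approx D/L$, this factor is about $L^2$, which is the source of the constant $2$.

\begin{lemma}[Hidden ceilings]\label{lem:lower}
Let $\delta\in(0,1/8]$, $m\in(0,1]$, $L\ge1$ and $Q=7L/(\delta^4m)$. If $(T+2)\log Q\le L$ and $n\ge Qe^L$, then
\[
R_0\bigl(T,n,(1+2\delta)mL\bigr)\ge\gamma(\delta)\,\frac{m}{1+2m},
\qquad\text{where }\gamma(\delta)=(1-2\delta)^3k(\delta,1).
\]
The bound holds already for uniform $v$ and $s^0$.
\end{lemma}
Note that $\gamma(\delta)\to1$ as $\delta\to0$.

\subsubsection*{A Matching Policy}
Call the gradients \emph{strict} if they are strictly increasing and tend to $-\infty$ at $0$. The minimiser is then unique and interior. The platform can arrange strictness at arbitrarily small cost (Appendix~\ref{app:strict}), so we assume it here.

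The policy keeps a \emph{level} $x_j$ for each creator, at which $g_j(x_j)$ has been observed. One epoch of \emph{scouting} with multiplier $K\ge2$ proceeds as follows.
\begin{enumerate}
\item Sort the creators with $x_j<1/3$ by increasing $g_j(x_j)$, and put $d_j=\min\{Kx_j,1/3\}$.
\item Let $P$ be the shortest prefix with $\sum_{j\in P}d_j\ge1/3$, or the whole list if there is none. Set $d_j=0$ for all $j\notin P$, so that $|d|<2/3$.
\item Play $s=d+(1-|d|)s^0$, and raise $x_j$ to $s_j$ for each $j\in P$.
\end{enumerate}
Levels never fall, and $|x|$ grows by at most $1$ per epoch. For the analysis, call $j$ \emph{active} if $x_j<\min\{s_j^\star,1/3\}$.

\begin{lemma}[Scouting]\label{lem:scout}
Suppose the gradients are strict, and the active creators at levels $x$ have mass at most $m$. After $N$ epochs of scouting with multiplier $K$, every creator who is still active has $s_j^\star>K^{N-6Km}x_j$, where $x_j$ is the starting level.
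\end{lemma}

\begin{lemma}[Refinement]\label{lem:refine}
Suppose the gradients are strict, $|x|\ge1$, and the active creators have mass $m\le1/2$. Let $\xi\in(0,1/2]$. Without knowing $m$, and within $3\lceil12\log(6|x|/\xi)\rceil$ further epochs, the platform can find $s\in\rint\Delta$ with
\[
\gap(s)\le\frac{-\log(1-m)+4\sqrt\xi}{1-\xi}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the lower bound, fix $\delta$ and take $L=2(1+\delta)T\log T$, $m=D/((1+2\delta)L)$ and $n=\lceil Qe^L\rceil$. Then $\log Q=(2+o(1))\log T$. For large $T$, Lemma~\ref{lem:lower} applies and $n\le T^{3T}$. Let $T\to\infty$ and then $\delta\to0$.

For the upper bound, let $N=\lceil T/\log T\rceil$ and start from $x=s^0$. First scout for $N$ epochs with $K=3$. By Lemmas~\ref{lem:scout} and~\ref{lem:basic}(i), the active mass is then $m_1\le D/(N-19)$.

Next scout for $T-2N$ epochs with $K=T^2/\log^3T$. Here $6Km_1=O(DT/\log^2T)=o(T)$. Hence every creator who is still active has $\log(s_j^\star/s_j^0)>(2-o(1))T\log T$. By Lemma~\ref{lem:basic}(i), these creators have mass at most $(1+o(1))D/(2T\log T)$.

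Finally, apply Lemma~\ref{lem:refine} with $\xi=T^{-4}$, and play its output until epoch $T$. Since $|x|\le T+1$, refinement takes $O(\log T)<N$ epochs. No estimate depends on $n$.
\end{proof}

\subsection{Dependence on the Number of Creators}\label{sec:finite}
Let $T^\star(n,D,\varepsilon)$ be the least $T$ with $R_0(T,n,D)\le\varepsilon$.

\begin{theorem}\label{thm:finite}
There is an absolute constant $\varepsilon_0>0$ such that, for all $n\ge2$, $1\le D\le\infty$ and $0<\varepsilon\le\varepsilon_0$,
\[
T^\star(n,D,\varepsilon)=\Theta\left(\frac{M}{\log M}+\log\frac1\varepsilon\right),
\qquad M=3+\min\Bigl\{\log n,\frac D\varepsilon\Bigr\},
\]
with absolute implied constants. Moreover, for fixed $\varepsilon\in(0,1/3)$ and $n\to\infty$,
\[
T^\star(n,\infty,\varepsilon)=(1+o(1))\frac{\log n}{\log\log n}.
\]
\end{theorem}

The first term is the time needed to discover who deserves attention, and the second is the time needed to decide how much. The two add. By comparison, from a uniform start, \eqref{eq:source} guarantees gap $\varepsilon$ under ER after $(\log n)/\varepsilon$ epochs. Control thus improves the dependence on accuracy exponentially, but the dependence on market size only by a factor $\log\log n$.

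\subsection{Non-convex Markets}\label{sec:nonconvex}
Without convexity, \cite{ZCX} proves local convergence. A platform that experiments can still approach the global minimum at a rate independent of $n$, but only very slowly.

\begin{theorem}\label{thm:nonconvex}
For all fixed $\sigma>0$ and $D>0$, as $T\to\infty$,
\[
R_\sigma(T,D)=(1+o(1))\,\frac D{\log T}.
\]
The lower bound holds with uniform $v$ and $s^0$ and $T^{1+o(1)}$ creators. The upper bound is attained by a deterministic policy.
\end{theorem}

The leading constant does not depend on $\sigma$. In a convex market, a creator's response to a small audience certifies how well they could use a larger one. Any positive margin removes this certificate: a creator who looks no better than the rest may become better at scale.

\subsection{Control of the Learning Rate}\label{sec:schedule}
Mixed ranking lets the platform choose the learning rate~\cite[Theorem 24]{ZCX}. Explicitly, under PR the visibilities $v_j^{t+2}\propto v_j^{\eta_t}(q_j^{t+1})^{\eta_t-1}(\phi_j^{t+1})^{(1-r)(1-\eta_t)}$, where the first factor is a power of the baseline $v_j$, give
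\begin{equation}\label{eq:md}
s_j^{t+1}\propto s_j^t\exp\bigl(-h_tg_j(s_j^t)\bigr),\qquad h_t=(1-r)\eta_t.
\end{equation}
Under the constant policy, ER is \eqref{eq:md} with $h_t=1$, and PR is \eqref{eq:md} with $h_t=1-r$.

\begin{theorem}\label{thm:schedule}
(a) Fix $D>0$. Under the constant policy, the supremum of $\gap(s^T)$ over $\mathcal M_0(2,D)$ is $(1+o(1))D/T$ for ER and $(1+o(1))D/((1-r)T)$ for PR.

(b) There is an absolute constant $c>0$ with the following property. For every $T\ge2$ and all $h_0,\dots,h_{T-1}\ge0$, there is an instance in $\mathcal M_0(2,1)\cup\mathcal M_0(3,1)$ on which \eqref{eq:md} has $\gap(s^T)\ge c/(T\log T)$.
\end{theorem}

In (b), if all steps are short, an obscure creator rises too slowly. If some step is much longer than $\log T$, it lets an obscure creator capture almost the whole market. The two established creators then recover at different speeds, and the remaining steps cannot restore the balance between them.

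\section{Conclusion}
When costs are private, the uncontrolled market is close to optimal in the worst case over convex markets of all sizes: the best policy gains a factor $(2+o(1))\log T$ over equilibrium response. Geometric convergence becomes possible after order $\log n/\log\log n$ epochs of discovery. Any fixed relaxation of convexity rules out size-independent polynomial rates.

Our upper bounds use exact observations of quality and do not charge for intermediate allocations. Noisy observations and cumulative losses are natural next steps. We also leave open whether some preset schedule attains the order $1/(T\log T)$ in Theorem~\ref{thm:schedule}(b).

\appendix
\section{Basic Facts}\label{app:basic}
By \eqref{eq:slope}, each $g_j$ is integrable, so $f$ is continuous on $\Delta$. At a global minimiser $s^\star$, the values $g_j(s_j^\star)$ with $s_j^\star>0$ all equal one number $\lambda$. If the market is convex and $s^\star$ is interior, then
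\begin{equation}\label{eq:G}
\gap(s)=\sum_jG_j(s_j),\qquad G_j(x)=\int_{s_j^\star}^x(g_j(y)-\lambda)\,dy\ge0,
\end{equation}
and $G_j(x)$ does not decrease as $x$ moves away from $s_j^\star$.

\begin{lemma}\label{lem:basic}
(i) For $L>1$, the creators with $s_j^\star>e^Ls_j^0$ have mass at most $\KL(s^\star,s^0)/(L-1)$.

(ii) Let $\tilde s$ be obtained from $s^\star$ by zeroing a set of mass $m<1$ and renormalising. Then $\gap(\tilde s)\le-\log(1-m)$, for any margin.

(iii) For $y\in(0,1)^n$, all the values $g_j(y_j)$ can be observed in at most $\max\{2,2\lfloor|y|\rfloor+1\}$ epochs.

(iv) Let $g_j\in C^1(0,1]$ satisfy $g_j(1)\ge0$ and $-\sigma\le xg_j'(x)\le\rho$ for some $\rho<1$. Up to the common additive constant $(\log n)/(1-r)$, these are the gradients of a market of margin $\sigma$ with uniform $v$.
\end{lemma}

\begin{proof}
(i) Each such creator has $k(s_j^\star,s_j^0)\ge(L-1)s_j^\star$, and the other terms of the divergence are nonnegative.

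(ii) If $s_j^\star>0$, the right inequality of \eqref{eq:slope} gives $\int_{s_j^\star}^x(g_j-\lambda)\le k(x,s_j^\star)$ for $x$ on either side of $s_j^\star$. Summing, $\gap(\tilde s)\le\KL(\tilde s,s^\star)=-\log(1-m)$.

(iii) Scan the creators, starting a new group whenever the total of $y$ over the current group would reach $1$. Two consecutive groups have total at least $1$, so there are at most $2\lfloor|y|\rfloor+1$ groups. If there is only one, split it in two. For each group, play $y$ on the group and spread the remaining attention evenly outside it.

(iv) Put $\zeta_j(x)=(xe^{-g_j(x)})^{(1-r)/r}$. This is strictly increasing. Since $g_j(x)\ge\rho\log x$, it is at most $1$ and tends to $0$ at $0$. Define $c_j'=\zeta_j^{-1}$ on $[0,\zeta_j(1)]$, continue $c_j'$ with slope $1$, and integrate from $c_j(0)=0$.
\end{proof}

All our examples are specified through (iv). We omit the known additive constant, which affects neither gaps nor dynamics.

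\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:lower}}
\paragraph{The market.} Put $p=\delta m/L$, $H=\delta e^L/L$ and $b=\delta/6$. Then $e^L>H\ge e^L/Q\ge Q^{T+1}$. Draw independent types $\theta_j\in[1,H]\cup\{e^L\}$ with
\[
\mathbb P[\theta_j>x]=p/x\qquad(1\le x\le H).
\]
Creator $j$ is a \emph{star} if $\theta_j=e^L$. This has probability $p/H=me^{-L}$.

Fix $\psi\in C^1(0,\infty)$ that vanishes on $(0,1]$, satisfies $0\le x\psi'(x)\le1-\delta$, and has $x\psi'(x)=1-\delta$ for $x\ge2$. Let
\[
g_j(x)=\psi\bigl(nx/(b\theta_j)\bigr),
\]
and let $s^0$ be uniform. The market is convex. With $\bar\theta=\frac1n\sum_j\theta_j$, the allocation $s_j^\star=\theta_j/(n\bar\theta)$ equalises the gradients, so it is a minimiser.

\paragraph{Few stars are found.} Fix a policy. Call $ns_j^t/b$ the \emph{exposure} of $j$ in epoch $t$. The observed gradient of $j$ is zero whenever the exposure is at most $\theta_j$. Say that $j$ is \emph{found} if its exposure exceeds $H$ in some epoch $t\le T$. Let $\pi_j$ be the probability of this, given that $j$ is a star.

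Fix $j$, the other types and the policy's random choices. Let $y_0,\dots,y_T$ be the exposures of $j$ in the run where $j$ is a star. Suppose that $j$ is found in this run, first in epoch $\tau$. Put $z_0=1$ and $z_{t+1}=\max\{z_t,y_t\}$. Then $z_t\le H$ for $t\le\tau$, and $z_{\tau+1}>H$.

Now let $\theta_j$ be random. For $t\le\tau$, the event $\theta_j>z_t$ has probability $p/z_t$. On this event, by induction, all observations before epoch $t$ agree with the star run, so the exposure in epoch $t$ is $y_t$. The expected total exposure of $j$ is therefore at least
\[
p\sum_{t\le\tau}\frac{y_t}{z_t}\ \ge\ p\sum_{t\le\tau}\Bigl(\frac{z_{t+1}}{z_t}-1\Bigr)\ \ge\ p(T+1)\bigl(H^{1/(T+1)}-1\bigr)\ \ge\ p(T+1)(Q-1).
\]
The middle step is the AM--GM inequality, after padding the ratios with ones to make $T+1$ terms.

Average over everything that was fixed, and sum over $j$. The total exposure of all creators is exactly $(T+1)n/b$. Hence
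\begin{equation}\label{eq:found}
\frac1n\sum_j\pi_j\le\frac1{bp(Q-1)}\le\delta^2 .
\end{equation}

\paragraph{A good event.} Let $Y$, $Z$ and $Z'$ be the sums of $\theta_j/n$ over, respectively, the creators with $\theta_j>1$, the stars, and the found stars. Using \eqref{eq:found} for the last bound,
\[
\E Y=p\log H+m\le(1+\delta)m,\qquad\E Z=m,\qquad\E Z'\le\delta^2m.
\]
The variances of $Y$ and $Z$ are at most $2me^L/n\le\delta^4m^2$. Apply Chebyshev's inequality to $Y$ and $Z$, and Markov's inequality to $Z'$. With probability at least $1-2\delta^2-\delta\ge1-2\delta$,
\[
Y\le(1+2\delta)m\qquad\text{and}\qquad Z-Z'\ge(1-2\delta)m.
\]
On this event $1\le\bar\theta\le1+2m\le3$, and
\[
\KL(s^\star,s^0)=\sum_js_j^\star\log(\theta_j/\bar\theta)\le\frac1n\sum_j\theta_j\log\theta_j\le LY\le(1+2\delta)mL.
\]
So the instance lies in the required class.

\paragraph{The gap.} On the good event, a star that is not found has $s_j^T\le bH/n\le2b\theta_j/n\le\delta s_j^\star$. On $[\delta s_j^\star,s_j^\star]$ the argument of $\psi$ is at least $2$, so $g_j(x)-\lambda=(1-\delta)\log(x/s_j^\star)$ there. Thus $G_j(s_j^T)\ge(1-\delta)k(\delta,1)s_j^\star$. These stars have mass $(Z-Z')/\bar\theta\ge(1-2\delta)m/(1+2m)$. By \eqref{eq:G},
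\[
\E\bigl[\gap(s^T)\,\mathbf 1\{\text{the instance lies in the class}\}\bigr]\ge\gamma(\delta)\frac m{1+2m}.
\]
Membership in the class depends only on the types. Hence some instance in the class has at least this expected gap. \qed

\subsection{Reduction to Strict Gradients}\label{app:strict}
For a convex market and $\kappa\in(0,1)$, let $f_\kappa=(1-\kappa)f+\kappa\KL(\cdot,s^0)$. Up to a constant, its gradients are $(1-\kappa)g_j(x)+\kappa\log(x/s_j^0)$. They are strict, satisfy \eqref{eq:slope} with $\sigma=0$, and can be computed from the platform's observations. The upper-bound proofs use no other properties.

Let $s^\kappa$ minimise $f_\kappa$. From $f_\kappa(s^\kappa)\le f_\kappa(s^\star)$ and $f(s^\kappa)\ge f(s^\star)$ we get $\KL(s^\kappa,s^0)\le\KL(s^\star,s^0)$. Also, for every $s$,
\[
(1-\kappa)\gap(s)\le f_\kappa(s)-f_\kappa(s^\star)+\kappa\KL(s^\star,s^0)\le f_\kappa(s)-f_\kappa(s^\kappa)+\kappa\max_j\log(1/s_j^0).
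\]
The platform knows $s^0$, and no epoch count depends on $\kappa$. It can therefore run its policy on $f_\kappa$, with $\kappa$ so small that the loss is below any prescribed tolerance.

\subsection{Proof of Lemma~\ref{lem:scout}}
By strictness, $g_j(x_j)<\lambda$ exactly when $x_j<s_j^\star$. So the active creators form a prefix of the sorted list. Call an epoch \emph{congested} if some active creator is not in $P$. In such an epoch, every member of $P$ is active and $\sum_{j\in P}d_j\ge1/3$. The current levels of the members of $P$ thus sum to at least $1/(3K)$.

Fix $j$, and list its levels at the start of those epochs in which it is both active and selected. A selected creator who stays active had $d_j=Kx_j$, so each entry is at least twice the previous one. All entries are below $s_j^\star$, so they sum to at most $2s_j^\star$. Inactive creators never become active, so the total over all creators is at most $2m$.

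It follows that at most $6Km$ epochs are congested. A creator who is active at the end was selected in every other epoch, and each time its level grew by a factor of at least $K$. Its final level is below $s_j^\star$. \qed

\subsection{Proof of Lemma~\ref{lem:refine}}
Let $u_j=\min\{1,6x_j\}$, and let $z$ minimise $f$ over $\{s\in\Delta:s\le u\}$. Every inactive creator has $s_j^\star\le3x_j$. Zeroing the active creators in $s^\star$ and renormalising therefore gives a point below $u$. By Lemma~\ref{lem:basic}(ii), $\gap(z)\le-\log(1-m)$.

\paragraph{Locating $z$.} We maintain bounds $\lo\le z\le\hi$, initially $0$ and $u$. Put
\[
w=\hi-\lo,\qquad W=|w|,\qquad A=1-|\lo|,\qquad A'=|\hi|-1,
\]
so that $A+A'=W$. All entries of $w$ stay positive. If $A=0$ or $A'=0$, then $z$ is known; set $\lo=z$ and stop. Otherwise we use the following exchange property, valid for $0<y\le u$:
\begin{equation}\label{eq:exchange}
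\text{if }g_i(y_i)\le g_j(y_j),\text{ then }z_i<y_i\text{ and }z_j>y_j\text{ cannot both hold.}
\end{equation}
Indeed, they would give $g_i(z_i)<g_j(z_j)$, and moving a little attention from $j$ to $i$ would be feasible and would lower $f$.

Suppose $A\le A'$. Put $\omega=3A/(2W)\le3/4$ and $y=\lo+\omega w$, and observe all $g_j(y_j)$. Number the creators by increasing $g_j(y_j)$. Let $i_0$ be the first index with $w_1+\dots+w_{i_0}\ge2W/3$. We claim that $z_j\le y_j$ for all $j\ge i_0$. If not, \eqref{eq:exchange} gives $z_i\ge y_i$ for all $i\le i_0$, and so
\[
A=|z-\lo|>\omega\cdot2W/3=A,
\]
a contradiction. Set $\hi_j=y_j$ for $j\ge i_0$. These creators have total width more than $W/3$, and each loses at least a quarter of its width. The new total width is at most $11W/12$.

Suppose $A>A'$. Put $\omega=3A'/(2W)$ and $y=\hi-\omega w$, and number the creators by decreasing $g_j(y_j)$. The same argument, applied to $\hi-z$, gives $z_j\ge y_j$ for $j\ge i_0$. Set $\lo_j=y_j$ for these $j$. Again the new total width is at most $11W/12$.

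In both cases $y\in(0,1)^n$, and $|y|$ equals $1+A/2$ or $1-A'/2$, which is at most $3/2$. By Lemma~\ref{lem:basic}(iii), a round takes at most three epochs. After $\lceil12\log(6|x|/\xi)\rceil$ rounds, $|z-\lo|\le\xi$.

\paragraph{From $\lo$ to an allocation.} By \eqref{eq:slope}, $G_j'(y)\ge-\max\{0,\log(s_j^\star/y)\}\ge-\sqrt{s_j^\star/y}$. Integrating and using the Cauchy--Schwarz inequality,
\[
\sum_jG_j(\lo_j)\le\gap(z)+2\sum_j\sqrt{s_j^\star(z_j-\lo_j)}\le\gap(z)+2\sqrt\xi.
\]
The function $G_j(y)-y\log y$ is concave by \eqref{eq:slope}, and is nonnegative at $0$. Hence $G_j(ay)\le aG_j(y)+ay\log a$ whenever $a\ge1$ and $0\le ay\le1$. Take $a=1/|\lo|\le1/(1-\xi)$ and sum over $j$. Since $\log a\le\xi/(1-\xi)$,
\[
\gap(a\lo)\le\frac{\gap(z)+3\sqrt\xi}{1-\xi}.
\]
To obtain an interior point, mix $a\lo$ with $s^0$. By convexity, $\gap(s^0)\le\max_jg_j(s_j^0)-\min_jg_j(s_j^0)$, which the platform has observed. It can thus choose a positive weight on $s^0$ that adds at most $\sqrt\xi$ to the gap. \qed

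\section{Proofs for Section~\ref{sec:finite}}

\subsection{Upper Bounds in Theorem~\ref{thm:finite}}
Let $\varepsilon<1/3$. If $\log n\le D/\varepsilon$, play the uniform allocation once, use it as the initial levels, and put $L=\log n$. Otherwise start from the levels $s^0$ and put $L=1+4D/\varepsilon$. Scout for $N$ epochs with multiplier $K$, where
\[
K=2+M/\log^2M,\qquad N=\lceil6K+L/\log K\rceil=O(M/\log M).
\]
By Lemma~\ref{lem:scout}, a creator who is still active has $s_j^\star$ greater than $e^L$ times its initial level. In the first case there is no such creator. In the second, their mass is at most $\varepsilon/4$ by Lemma~\ref{lem:basic}(i).

Apply Lemma~\ref{lem:refine} with $\xi=(\varepsilon/40)^2$. It takes $O(\log M+\log(1/\varepsilon))$ epochs and gives a gap of at most $2\varepsilon/3$, which leaves room for the reduction in Appendix~\ref{app:strict}. For $D=\infty$ and fixed $\varepsilon$, the total number of epochs is $(1+o(1))\log n/\log\log n$.

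\subsection{Lower Bounds in Theorem~\ref{thm:finite}}
\paragraph{The term $\log(1/\varepsilon)$.} Let $N=4(T+1)$ and $I_0=[1/4,3/4]$. For $i<N$, a fair coin selects the closed interval $I_{i+1}$ as the second or fourth fifth of $I_i$. Let $g_1$ equal $-5^{-i}/20$ at the left endpoint of $I_i$ and $5^{-i}/20$ at the right endpoint, for $0\le i\le N$. Interpolate between consecutive endpoints by affine rescalings of $3y^2-2y^3$ on $[0,1]$, and keep $g_1$ constant on each side of $I_0$. Then $g_1$ is $C^1$ and $0\le g_1'\le3/5$.

Let all other gradients be zero. Start with $s_1^0=1/2$ and equal shares for the other creators. One minimiser puts $s_1$ at the midpoint of $I_N$ and keeps the other shares equal. Its divergence from $s^0$ is at most $\log2$. If $s_1\notin I_N$, then $\gap(s)=\Omega(25^{-N})$.

For each of $s_1^0,\dots,s_1^T$ in turn, reveal further coins until a known interval excludes that point, or until no coins remain. The revealed coins determine the observation. Each new coin ends this process with probability at least $1/2$, so the expected total number revealed is at most $2(T+1)=N/2$. If $s_1^T\in I_N$, all $N$ coins are revealed, and this has probability at most $1/2$. Thus $R_0(T,n,1)=\Omega(25^{-4T})$. For small enough $\varepsilon_0$, it follows that $T^\star=\Omega(\log(1/\varepsilon))$.

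\paragraph{The term $M/\log M$.} By the previous bound, we may assume that $M$ exceeds any given absolute constant. Put $\delta=1/8$ and $\gamma=\gamma(1/8)$, and require $\varepsilon_0\le\gamma/6$. Take
\[
L=\gamma(M-3)/12,\qquad m=\min\{1,D/(2L)\}.
\]
Then $(1+2\delta)mL\le D$ and $m\ge6\varepsilon/\gamma$. Also $m\ge1/(2L)$, so $Q=O(L^2)$ and $n\ge e^{M-3}\ge Qe^L$. Lemma~\ref{lem:lower} gives $R_0(T,n,D)\ge2\varepsilon$ for every $T\le L/\log Q-2$. Hence $T^\star=\Omega(M/\log M)$.

\paragraph{The sharp constant.} Given $\varepsilon<1/3$, choose $\delta$ with $\gamma(\delta)/3>\varepsilon$. Take $m=1$ and $L=\log n-2\log\log n$. For large $n$ we have $Qe^L\le n$. Lemma~\ref{lem:lower} then gives $T^\star\ge L/\log Q-2=(1-o(1))\log n/\log\log n$. \qed

\section{Proofs for Section~\ref{sec:nonconvex}}

\subsection{Lower Bound in Theorem~\ref{thm:nonconvex}}
Fix $\delta\in(0,1/8]$. Choose $b\in(0,\delta)$ and $\chi\in C^1(0,\infty)$, depending only on $\sigma$ and $\delta$, such that
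\[
\chi=0\text{ on }(0,b],\qquad\chi\le0\text{ on }[b,\delta],\qquad\chi(x)=(1-\delta)\log x\text{ for }x\ge\delta,
\]
and $-\sigma\le x\chi'(x)\le1-\delta$. This is possible for small $b$ because $\sigma>0$. For large $T$, put
\[
m=\frac D{\log(2(T+1)/(\delta b))}<1,\qquad n=\Bigl\lceil\frac{T+1}{\delta bm}\Bigr\rceil .
\]
A uniformly random creator $J$ has $g_J(x)=\chi(x/m)$, all other gradients are zero, and $s^0$ is uniform. Giving $m$ to $J$ and equal shares to the others is a global minimiser. Its divergence from $s^0$ is at most $m\log(nm)\le D$. Its value is $m\int_0^1\chi\le-(1-\delta)k(\delta,1)m$.

Fix the policy's random choices, and run it with all observations equal to zero. At most $(T+1)/(bm)\le\delta n$ creators ever receive a share above $bm$. With probability at least $1-\delta$, creator $J$ is not among them. The true run is then identical, and $f(s^T)=0$. The expected gap is therefore at least $(1-\delta)^2k(\delta,1)m$. Letting $\delta\to0$ sufficiently slowly as $T\to\infty$ gives the bound, with $n=T^{1+o(1)}$.

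\subsection{Upper Bound in Theorem~\ref{thm:nonconvex}}
Put $A=\lceil\log^2T\rceil$, $L=\lfloor\log T-4\log\log T\rfloor$ and $u_j=\min\{1,e^Ls_j^0\}$. Observe the gradients at the vectors $e^{-i/A}u$ for $1\le i\le2AL$. By Lemma~\ref{lem:basic}(iii), this takes at most $2AL(2e^L+1)=o(T)$ epochs.

For $x\le u_j$, let $\hat g_j(x)$ be the value observed at the grid point nearest to $x$ on the logarithmic scale. Let $\hat f(s)=\sum_j\int_0^{s_j}\hat g_j$ and $x_j=e^{-2L}u_j$. By \eqref{eq:slope}, the error $|\hat g_j(x)-g_j(x)|$ is at most $(1+\sigma)/A$ on $[x_j,u_j]$, and at most $(1+\sigma)\log(x_j/x)$ below $x_j$. Since $\sum_jx_j\le e^{-L}$,
\[
|\hat f-f|\le(1+\sigma)(1/A+e^{-L})\qquad\text{on }U=\{s\in\Delta:s\le u\}.
\]
The convex set $U$ contains $s^0$, so $U\cap\rint\Delta$ is dense in $U$. Play a point of $U\cap\rint\Delta$ that minimises $\hat f$ over $U$ to within $1/A$.

By Lemma~\ref{lem:basic}(i), the creators with $s_j^\star>e^{L-1}s_j^0$ have mass $m\le D/(L-2)$, which is at most $1/2$ for large $T$. Zeroing them and renormalising gives a point of $U$. By Lemma~\ref{lem:basic}(ii), the point played has gap at most
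\[
-\log(1-m)+O\bigl((1+\sigma)/\log^2T\bigr)\le(1+o(1))D/\log T.\qquad\qed
\]

\section{Proofs for Section~\ref{sec:schedule}}
Each nonconstant gradient below rises from one constant value to another. On the rising part we use a rescaling of $3y^2-2y^3$ as a function of $\log x$. In every case this gives a $C^1$ function with $0\le xg_j'(x)\le1/2$, so Lemma~\ref{lem:basic}(iv) applies.

\begin{lemma}\label{lem:slow}
Let $h_t\ge0$ and $\sum_{t<T}h_t\le S$. Let $\delta\in(0,1/4]$ and $a=\delta/4$, and suppose that $m=D/(aS+\log(2/\delta))\le1/2$. Then on some instance in $\mathcal M_0(2,D)$, the update \eqref{eq:md} has $\gap(s^T)\ge(1-2\delta)am$.
\end{lemma}

\begin{proof}
Let $g_2=0$. Let $g_1=-a$ on $(0,(1-\delta)m]$ and $g_1=0$ on $[m,1]$. Then $s^\star=(m,1-m)$ is a minimiser. Start with $s_1^0/s_2^0=\delta me^{-aS}$. We have $s_2^0\ge1-m$ and $s_1^0\ge\delta me^{-aS}/2$, so $\KL(s^\star,s^0)\le m\log(m/s_1^0)\le D$. Epoch $t$ multiplies $s_1/s_2$ by at most $e^{ah_t}$. Hence $s_1^T\le\delta m$, and $G_1(s_1^T)\ge a(1-2\delta)m$.
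\end{proof}

\subsection{Proof of Theorem~\ref{thm:schedule}(a)}
Take $S=T$ for ER and $S=(1-r)T$ for PR. For each fixed $\delta$, Lemma~\ref{lem:slow} gives a gap of at least $(1-2\delta-o(1))D/S$. Let $\delta\to0$. The matching upper bounds are \eqref{eq:source}. \qed

\subsection{Proof of Theorem~\ref{thm:schedule}(b)}
Let $h=h_\tau$ be a largest step, and let $C$ be a large absolute constant. If $h\le C\log T$, apply Lemma~\ref{lem:slow} with $D=1$, $\delta=1/4$ and $S=CT\log T$.

Now suppose that $h>C\log T$. Put $a=1/8$, $a'=a/(16T)$ and $m=1/(hT)$. For $C$ large enough,
\[
m\le1/16,\qquad\log(hT)\le ah/2,\qquad ah/16\ge\log16 .
\]
Take three creators with
\[
\begin{array}{ll}
g_1=-a\ \text{ on }(0,1/8],&g_1=0\ \text{ on }[1/4,1],\\
g_2=-a'\text{ on }(0,1/8],&g_2=0\ \text{ on }[1/4,1],\\
g_3=-a\ \text{ on }(0,m],&g_3=a\ \text{ on }[4m,1].
\end{array}
\]
Then $g_3(2m)=0$, so $s^\star=(\frac12-m,\frac12-m,2m)$ is a minimiser, with $\lambda=0$. Write $w^t=\log(s_3^t/(1-s_3^t))$. Start with $s_1^0=s_2^0$ and $w^0=\log m-a\sum_{t<\tau}h_t$. Since $s_1^0\ge\frac12-m$ and $s_3^0\ge me^{-ahT}/2$,
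\[
\KL(s^\star,s^0)\le2m\log(2m/s_3^0)\le2m(ahT+\log4)\le1.
\]

\paragraph{The takeover.} By induction, for $t\le\tau$ we have $s_3^t\le m$, $s_1^t=s_2^t\ge1/4$ and $w^{t+1}=w^t+ah_t$. Hence $w^\tau=\log m$, and $w^{\tau+1}=ah-\log(hT)\ge ah/2$. If $s_3^T\ge7/8$, then $\gap(s^T)\ge G_3(7/8)\ge a/2$, and we are done.

\paragraph{The unequal recovery.} Otherwise, let $\tau'\in(\tau,T]$ be the first epoch with $s_3^{\tau'}<7/8$, so that $w^{\tau'}<\log7$. All gradients lie in $[-a,a]$, so epoch $t$ lowers $w$ by at most $2ah_t$. Therefore
\[
\sum_{\tau<t<\tau'}h_t\ge\frac{ah/2-\log7}{2a}\ge\frac h8 .
\]
In these epochs $s_1^t\le1/8$, so $g_1(s_1^t)=-a$. In every epoch $g_1\le0$ and $g_2\ge-a'$. It follows that
\[
\log\frac{s_1^T}{s_2^T}=\sum_{t<T}h_t\bigl(g_2(s_2^t)-g_1(s_1^t)\bigr)\ge\frac{ah}8-a'hT=\frac{ah}{16}\ge\log16 .
\]
Thus $s_2^T\le1/16$, and $\gap(s^T)\ge G_2(1/16)\ge a'/16=1/(2048\,T)$. \qed

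\end{document}
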